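# Inertial primal-dual proximal splitting under two-sided growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Valkonen's inertial, corrected, primal-dual proximal splitting has the non-ergodic gap rate $O(1/N)$, $O(1/N^2)$, or a linear rate, according to whether none, one, or both of the functions involved are strongly convex with known factors. We show that these are instances of one law. If, near a solution, the Lagrangian grows with exponent $p\in(1,\infty]$ in the primal variable and $q\in(1,\infty]$ in the dual variable, then the optimal rate is $N^{-1/(1-1/p-1/q)}$ for $1/p+1/q<1$, and linear for $1/p+1/q=1$. A single algorithm attains all of these rates, with no logarithmic loss, without knowing the exponents or the growth factors. It also certifies partial gaps. We prove matching lower bounds for all deterministic proximal methods.

## 1 Introduction

Let $X$ and $Y$ be Hilbert spaces, let $G:X\to\overline{\mathbb R}$ and $F^*:Y\to\overline{\mathbb R}$ be convex, proper, and lower semicontinuous, and let $K:X\to Y$ be linear with $\|K\|\le L$, where $L>0$. We consider
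$$\min_{x\in X}\max_{y\in Y}\ \Phi(x,y):=G(x)+\langle Kx,y\rangle-F^*(y), \tag{1.1}$$
and assume that a saddle point $\hat u=(\hat x,\hat y)$ exists. A pair $u=(x,y)$ is compared to $u'=(x',y')$ through the gap $\mathcal G(u;u'):=\Phi(x,y')-\Phi(x',y)$. With $\hat v:=\Phi(\hat u)$, the *Lagrangian gap* splits into two non-negative convex functions:
$$\mathcal G(u;\hat u)=g(x)+f(y),\qquad g(x):=\Phi(x,\hat y)-\hat v,\quad f(y):=\hat v-\Phi(\hat x,y).$$

The gap estimates of Chambolle and Pock [5] concern averages of iterates. The inertial, corrected, primal-dual proximal splitting (IC-PDPS) of Valkonen [21] obtains them for the proximal points themselves. The main result, [21, Section 4.4], consists of four step length rules. They give the rate $O(1/N)$ in general, $O(1/N^2)$ if $G$ or $F^*$ is strongly convex, and a linear rate if both are. The faster rules need the factors of strong convexity, and bound the Lagrangian gap with the corresponding quadratic terms subtracted. Partial gaps, that is, suprema of $\mathcal G(u;u')$ over bounded sets of $u'$, are not covered.

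*Our aim is to replace strong convexity by local growth of unknown order, and to determine the optimal rate.* Suppose that near $\hat u$,
$$g(x)\ge\gamma\|x-\hat x\|^p\quad\text{and}\quad f(y)\ge\rho\|y-\hat y\|^q, \tag{1.2}$$
where $\gamma,\rho>0$ and $p,q\in(1,\infty]$. An infinite exponent means that nothing is assumed. Put $\theta:=1/p+1/q$. We obtain the rate
$$O\big(N^{-1/(1-\theta)}\big)\quad\text{if }\theta<1,\qquad\text{and a linear rate if }\theta\ge1. \tag{1.3}$$
The four cases of [21] correspond to $p,q\in\{2,\infty\}$. Without any strong convexity, $p=q=4$ already gives $O(1/N^2)$, and $(p,q)=(3/2,3)$ gives linear convergence.

The exponents add for a simple reason. From a point at distances $a$ and $b$ from $\hat x$ and $\hat y$, the IC-PDPS reaches a gap of order $Lab/n$ in $n$ steps, provided the ratio of its step lengths is $(a/b)^2$. When the gap is $e$, (1.2) allows $a\sim e^{1/p}$ and $b\sim e^{1/q}$, so halving the gap costs about $e^{\theta-1}$ steps. The difficulty is to achieve this when the growth is unknown. The right ratio then changes at an unknown speed, and the Lagrangian gap cannot be observed.

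Later non-ergodic methods include [19, 11, 6]; in particular, [19] bounds partial gaps for a non-averaged primal and an averaged dual sequence. These works obtain their faster rates from strong convexity or smoothness. In the merely convex case, [4] refines $O(1/N)$ to $o(1/N)$. Lower bounds for convex and strongly convex problems are in [15, 23].

Restarting under growth of an objective function goes back to [13]. Unknown growth is handled with logarithmic overhead in [17, 16], and optimal parameter-free methods based on (sub)gradients are the subject of [8]. Closest to our work is homotopy smoothing [22]. For bounded $\operatorname{dom}F^*$ it has complexity $O(\varepsilon^{-(1-1/p)}\log(1/\varepsilon))$ under growth of order $p$ of the primal objective. That condition is weaker than growth of $g$, but the method gains nothing from dual growth. For instance, if $G$ and $F^*$ are uniformly convex of degree four, then [21] gives $N^{-1}$, one-sided smoothing gives $N^{-4/3}$, restarted gradient methods [13, 17] give $N^{-3/2}$, and (1.3) gives $N^{-2}$. The error bounds of [2, 7], which exploit lower bounds on $K$, are of a different nature. To our knowledge, the law (1.3), its optimality, and its attainment under unknown growth are new.

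In Section 2 we prove (1.3) for every iterate of a recentred IC-PDPS when the growth is known. In Section 3 we develop a gap reduction procedure that does not need this knowledge. It leads in Section 4 to Algorithm 4.1 and our main result, Theorem 4.2. Section 5 contains the lower bounds.

**Notation.** We write $\hat G(u):=G(x)+F^*(y)$ and $\Gamma u:=(K^*y,-Kx)$. Thus $\Gamma$ is anti-symmetric and $-\Gamma\hat u\in\partial\hat G(\hat u)$. Arguments of $\Phi$ and $\mathcal G$ lie in the domains of $G$ and $F^*$. After a translation, the initial guess is the origin. An *operation* is one application of $K$ or $K^*$, one proximal map of a multiple of $G$ or $F^*$, or one evaluation of $G$ or $F^*$. The indicator function of a set $S$ is $\iota_S$.

## 2 Growth conditions, unrolling

### 2.1 Basic conditions

It costs nothing to work with general moduli of growth.

**Assumption 2.1.** There are $R>0$ with $R\ge\|\hat u\|$, an exponent $\chi\in[0,1)$, and non-decreasing $a,b:(0,\infty)\to(0,R]$ such that for all $e>0$ and $m\ge1$:

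1. $g(x)\le e$ implies $\min\{\|x-\hat x\|,R\}\le a(e)$, and $f(y)\le e$ implies $\min\{\|y-\hat y\|,R\}\le b(e)$;
2. $a(me)\le m^\chi a(e)$ and $b(me)\le m^\chi b(e)$;
3. $n(e):=\max\{1,La(e)b(e)/e\}$ is non-increasing.

The constant moduli $a=b\equiv R$ always satisfy these conditions, for any $\chi$.

**Example 2.2 (Hölder growth).** Let (1.2) hold for $\|x-\hat x\|\le R$ and $\|y-\hat y\|\le R$, with $R\ge\|\hat u\|$ and $\theta\le1$. By convexity, $g(x)\ge\gamma R^{p-1}\|x-\hat x\|$ outside the ball, and similarly for $f$. Hence Assumption 2.1 holds with
$$a(e)=\min\{R,\gamma^{-1/p}e^{1/p}\},\qquad b(e)=\min\{R,\rho^{-1/q}e^{1/q}\},\qquad\chi=\max\{1/p,1/q\}.$$
For an infinite exponent, we read $\gamma^{-1/p}$ or $\rho^{-1/q}$ as $R$. Moreover,
$$n(e)\le\max\{1,\kappa e^{\theta-1}\}\quad\text{for}\quad\kappa:=L\gamma^{-1/p}\rho^{-1/q}.$$
Growth on a ball of radius $r<R$ extends to radius $R$ with the factor $\gamma(r/R)^{p-1}$, so any neighbourhood of $\hat u$ suffices. If $\theta>1$, we may increase the exponents until $\theta=1$, again adjusting the factors.

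Our methods pass through accuracies $e_k=2^{-k}e_0$ at a cost proportional to
$$S_k:=\sum_{j=0}^k n(e_j).$$

**Lemma 2.3.** *In Example 2.2, suppose $1\le N\le CS_{k+1}$. Then, with $C'$ depending only on $C$ and $\theta$,*
$$e_k\le\begin{cases}\max\big\{(C'\kappa/N)^{1/(1-\theta)},\ 4e_02^{-N/C'}\big\},&\theta<1,\\[2pt] 4e_0\,2^{-N/(C\max\{1,\kappa\})},&\theta=1.\end{cases} \tag{2.1}$$

*Proof.* If $\theta=1$, then $S_{k+1}\le(k+2)\max\{1,\kappa\}$. If $\theta<1$, then $S_{k+1}\le(k+2)+2\kappa e_k^{\theta-1}/(1-2^{\theta-1})$, and one of the two terms is at least $N/(2C)$. ∎

A small quadratic term turns local growth into global superlinear growth. From now on,
$$\omega:=(1+\chi)/2\in[1/2,1).$$

**Lemma 2.4.** *Let Assumption 2.1 hold, $e>0$, and $m\ge1$. If $g(x)+e\|x-\hat x\|^2/R^2\le me$, then $\|x-\hat x\|\le m^\omega a(e)$. The same holds for $f$ and $b$.*

*Proof.* Put $s:=\|x-\hat x\|$. If $s\le R$, then $s\le a(me)\le m^\chi a(e)$. Otherwise $1<s/R\le\sqrt m$. By convexity, $g\le(mR/s)e$ at the point $\hat x+(R/s)(x-\hat x)$, so $R\le(mR/s)^\chi a(e)$. Therefore $s\le(s/R)^{1-\chi}m^\chi a(e)\le m^\omega a(e)$. ∎

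### 2.2 Inertial unrolling with recentring

Given an iterate $u$, an auxiliary point $z=(\zeta,\eta)$, a weight $t\ge0$, and step lengths with $\tau\sigma L^2\le1$, consider the step
$$\begin{aligned}x^+&:=\operatorname{prox}_{\frac{\tau}{t+1}G}\Big(\frac{tx+\zeta-\tau K^*\eta}{t+1}\Big),&\zeta^+&:=(t+1)x^+-tx,\\ y^+&:=\operatorname{prox}_{\frac{\sigma}{t+1}F^*}\Big(\frac{ty+\eta+\sigma K(2\zeta^+-\zeta)}{t+1}\Big),&\eta^+&:=(t+1)y^+-ty,\end{aligned} \tag{2.2}$$
followed by $t^+:=t+1$. This is the IC-PDPS step for merely convex problems, with the same inertial parameter $1/(t+1)$ in both variables. The next lemma is the unrolling argument of [21].

**Lemma 2.5.** *After $i\ge1$ steps (2.2) from $(u,z,t)$, the iterate $u^i$ satisfies*
$$(t+i)\,\mathcal G(u^i;\hat u)\le t\,\mathcal G(u;\hat u)+\tau^{-1}\|\zeta-\hat x\|^2+\sigma^{-1}\|\eta-\hat y\|^2,$$
*where the first term on the right is absent if $t=0$.*

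*Proof.* The operator $M:=\begin{pmatrix}\tau^{-1}I&-K^*\\-K&\sigma^{-1}I\end{pmatrix}$ satisfies $0\le M\le2\operatorname{diag}(\tau^{-1}I,\sigma^{-1}I)$. By (2.2), $M(z-z^+)-\Gamma z^+\in\partial\hat G(u^+)$. Since $\mathcal G(\cdot\,;\hat u)=\hat G-\hat G(\hat u)+\langle\Gamma\hat u,\cdot\,\rangle$, the vector $M(z-z^+)-\Gamma(z^+-\hat u)$ is a subgradient of this function at $u^+$. Testing it with $z^+-\hat u=(u^+-\hat u)+t(u^+-u)$ gives
$$(t+1)\mathcal G(u^+;\hat u)-t\,\mathcal G(u;\hat u)\le\langle M(z-z^+),z^+-\hat u\rangle\le\tfrac12\|z-\hat u\|_M^2-\tfrac12\|z^+-\hat u\|_M^2.$$
Summing over the steps proves the claim. ∎

**Theorem 2.6.** *Let Assumption 2.1 hold, and put $e_k:=2^{-k}LR^2$. Take one step (2.2) with $t=0$, $z=0$, and $\tau=\sigma=1/L$. Then, for each epoch $k=0,1,\dots$, write $a_k:=a(e_k)$ and $b_k:=b(e_k)$, reset*
$$t:=t_k:=\lceil2n(e_k)\rceil,\quad\tau:=\frac{a_k}{Lb_k},\quad\sigma:=\frac{b_k}{La_k},\quad\zeta:=\begin{cases}x,&a_k<R,\\0,&a_k=R,\end{cases}\quad\eta:=\begin{cases}y,&b_k<R,\\0,&b_k=R,\end{cases}$$
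*and take $3t_k$ steps. Every iterate $u^N$ of epoch $k$ satisfies $\mathcal G(u^N;\hat u)\le2e_k$ and $N\le1+9S_k$. Under Hölder growth, $\mathcal G(u^N;\hat u)\to0$ at the rate (2.1).*

*Proof.* By Lemma 2.5, the first step gives a gap of at most $e_0$. Suppose epoch $k$ starts with a gap of at most $e_k$. Assumption 2.1 then gives $\|\zeta-\hat x\|\le a_k$ and $\|\eta-\hat y\|\le b_k$. After $i$ steps of the epoch, the gap is at most
$$\frac{t_ke_k+2La_kb_k}{t_k+i}\le\frac{2t_ke_k}{t_k+i}.$$
This never exceeds $2e_k$, and equals $e_{k+1}$ for $i=3t_k$. Finally $3t_k\le9n(e_k)$, and Lemma 2.3 applies. ∎

**Remark 2.7.** If $p,q\in\{2,\infty\}$ and (1.2) holds globally, as in [21], then any $R>0$ may be used in the moduli of Example 2.2. With $C:=\max\{1,\|\hat u\|^2/R^2\}$, a gap of at most $Ce_k$ gives $\|\zeta-\hat x\|^2\le Ca_k^2$ and $\|\eta-\hat y\|^2\le Cb_k^2$. The proof goes through with all gaps multiplied by $C$. We thus recover the four gap rates of [21] from the same information, and with no quadratic terms subtracted.

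## 3 Smoothing and gap reduction estimates

We now remove the need to know $a$, $b$, and $R$. We use smoothing [14], smoothed gaps [18], and geometrically decreasing smoothing parameters [22, 1]. The target value between an upper and a lower bound comes from level methods [10], which were combined with smoothing in [9]. The new element is the search for the smoothing parameter, together with the proof in Lemma 3.3 that the whole search costs only a constant factor.

### 3.1 Algorithm derivation

For $\alpha>0$ let
$$\Phi_\alpha(x,y):=\Phi(x,y)+\tfrac\alpha2\|x\|^2-\tfrac\alpha2\|y\|^2,\qquad P(x):=\max_y\Phi_\alpha(x,y),\qquad D(y):=\min_x\Phi_\alpha(x,y).$$
By Minty's theorem $\partial\hat G+\Gamma+\alpha I$ has a zero, so $\min P=\max D$. We monitor the regularised gap
$$\Delta_\alpha(u):=P(x)-D(y)=\max_{u'}\Big[\mathcal G(u;u')+\tfrac\alpha2\|u\|^2-\tfrac\alpha2\|u'\|^2\Big]. \tag{3.1}$$

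Fix a pair $\bar u=(\bar x,\bar y)$, and write
$$\Delta:=\Delta_\alpha(\bar u),\qquad\delta:=\Delta/10,\qquad\bar v:=\tfrac12\big(P(\bar x)+D(\bar y)\big).$$
Then $P(\bar x)=\bar v+5\delta$ and $D(\bar y)=\bar v-5\delta$. We try to find $x$ with $P(x)\le\bar v+4\delta$. For $\beta\ge0$, define
$$P_\beta(x):=\max_y\Big[\Phi_\alpha(x,y)-\tfrac\beta2\|y-\bar y\|^2\Big].$$
The maximum is attained at $y_\beta(x):=\operatorname{prox}_{F^*/(\alpha+\beta)}\big((Kx+\beta\bar y)/(\alpha+\beta)\big)$. Hence $P_\beta$, $P=P_0$, and likewise $D$ can be evaluated in a fixed number of operations.

For $\beta>0$, the function $P_\beta$ is the sum of $G_\alpha:=G+\frac\alpha2\|\cdot\|^2$ and a convex function with the $L^2/\beta$-Lipschitz gradient $K^*y_\beta$. With $\tau:=\beta/L^2$, $\tilde x^0:=x^0$, $t_0:=1$, and $t_{i+1}:=\frac12\big(1+\sqrt{1+4t_i^2}\big)$, FISTA [3] reads
$$x^{i+1}:=\operatorname{prox}_{\tau G_\alpha}\big(\tilde x^i-\tau K^*y_\beta(\tilde x^i)\big),\qquad\tilde x^{i+1}:=x^{i+1}+\frac{t_i-1}{t_{i+1}}(x^{i+1}-x^i). \tag{3.2}$$
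Here $\operatorname{prox}_{\tau G_\alpha}$ is a proximal map of $G$ with rescaled step length and argument. We use the standard estimate [3, 20]
$$P_\beta(x^i)\le P_\beta(x')+\frac{2L^2\|x^0-x'\|^2}{\beta i^2}\qquad(i\ge1,\ x'\in\operatorname{dom}G). \tag{3.3}$$
The point $x'$ need not be a minimiser. Indeed, for $h_i:=P_\beta(x^i)-P_\beta(x')$ and $\zeta^i:=t_i\tilde x^i-(t_i-1)x^i$, the forward–backward inequality at $(1-t_i^{-1})x^i+t_i^{-1}x'$ gives
$$2\tau\big[t_i^2h_{i+1}-(t_i^2-t_i)h_i\big]\le\|\zeta^i-x'\|^2-\|\zeta^{i+1}-x'\|^2.$$
This telescopes whatever the signs of the $h_i$, and $t_{i-1}\ge i/2$.

> **Algorithm 3.1 (Primal attempt).** The inputs are $\alpha$, $\bar u$, an integer budget $T\ge1$, and a variable $\beta>0$, which keeps its value after the return.
>
> 1. Set $\beta\leftarrow2^T\beta$, $\ \ell\leftarrow\bar v+2\delta$, and $x^\sharp\leftarrow\bar x$.
> 2. Begin a *phase*: start two copies of (3.2) for $P_\beta$, one from $\bar x$ and one from $x^\sharp$.
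> 3. Advance both copies by one step. Let $x$ be the new iterate with the smaller value of $P_\beta$.
>    - *Miss.* If $P_\beta(x)>\ell$, return failure if this is the $T$-th miss of the attempt. If it is an earlier miss, set $\ell\leftarrow\ell+\delta/T$ and repeat Step 3.
>    - *Success.* If $P_\beta(x)\le\ell$ and $P(x)\le\bar v+4\delta$, return $x$.
>    - *Halving.* If $P_\beta(x)\le\ell$ and $P(x)>\bar v+4\delta$, set $x^\sharp\leftarrow x$ and $\beta\leftarrow\beta/2$, and go to Step 2.

Throughout an attempt, $\bar v+2\delta\le\ell\le\bar v+3\delta$.

### 3.2 Localisation

For the rest of this section we suppose that Assumption 2.1 holds, that $0<R_0\le R$, and that
$$e:=\alpha R_0^2<\Delta\le12\alpha R^2. \tag{3.4}$$
Here and in Section 4, the symbol $\lesssim$ and the constants $C$, $C_1$, $c_0$ depend only on $\chi$ and $R/R_0$. In particular, $e$, $\delta$, and $\alpha R^2$ are comparable. We abbreviate
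$$n:=n(e),\qquad A:=a(e),\qquad B:=\frac{ne}{LA}\ge b(e),\qquad\beta_*:=\frac e{B^2}=\frac{L^2A^2}{n^2e},\qquad\nu:=\frac{2\omega}{1-\omega}.$$
The number $\beta_*$ is the smoothing parameter that we would choose if we knew the growth.

Let $g_\alpha:=g+\frac\alpha4\|\cdot-\hat x\|^2$ and $f_\alpha:=f+\frac\alpha4\|\cdot-\hat y\|^2$. Since $\alpha\ge e/R^2$, Lemma 2.4 gives
$$\|x-\hat x\|\le A\big(1+4g_\alpha(x)/e\big)^\omega,\qquad\|y-\hat y\|\le B\big(1+4f_\alpha(y)/e\big)^\omega. \tag{3.5}$$
From $\|x\|^2\ge\frac12\|x-\hat x\|^2-\|\hat x\|^2$ and its dual analogue,
$$\Phi_\alpha(x,\hat y)\ge\hat v+g_\alpha(x)-\tfrac\alpha2R^2,\qquad\Phi_\alpha(\hat x,y)\le\hat v-f_\alpha(y)+\tfrac\alpha2R^2. \tag{3.6}$$

**Lemma 3.1.**

1. *We have $\|\bar x-\hat x\|\lesssim A$, $\|\bar y-\hat y\|\lesssim B$, and $|\bar v-\hat v|\le\frac12(\Delta+\alpha R^2)$.*
2. *If $0\le\beta\le2\beta_*$ and $P_\beta(x)\le\bar v+3\delta$, then $\|x-\hat x\|\lesssim A$ and $P(x)-P_\beta(x)\lesssim\beta B^2n^\nu$.*
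3. *Let $\mu:=\delta/(\Delta+\alpha R^2)$, so that $1\lesssim\mu\le1$. If $\min P\le\bar v$, there is $\check x$ with $\|\check x-\hat x\|\lesssim A$ and*
$$\Phi_\alpha(\check x,y)\le\bar v+\delta-\mu f_\alpha(y)\quad\text{for all }y. \tag{3.7}$$

*Proof.* (1) By (3.6),
$$\bar v+\tfrac\Delta2=P(\bar x)\ge\hat v+g_\alpha(\bar x)-\tfrac\alpha2R^2,\qquad\bar v-\tfrac\Delta2=D(\bar y)\le\hat v-f_\alpha(\bar y)+\tfrac\alpha2R^2.$$
These inequalities bound $|\bar v-\hat v|$. Their difference gives $g_\alpha(\bar x)+f_\alpha(\bar y)\le\Delta+\alpha R^2\lesssim e$, and (3.5) gives the distances.

(2) We have $\Phi_\alpha(x,\hat y)\le P_\beta(x)+\frac\beta2\|\hat y-\bar y\|^2\le\hat v+Ce$. So $g_\alpha(x)\lesssim e$ by (3.6), and $\|x-\hat x\|\lesssim A$ by (3.5).

Let $y:=y_0(x)$ and $s:=\|y-\hat y\|/B$. By (3.6) and $LAB=ne$,
$$\begin{aligned}0\le\Phi_\alpha(x,y)-\Phi_\alpha(x,\hat y)&=\Phi_\alpha(\hat x,y)-\Phi_\alpha(\hat x,\hat y)+\langle K(x-\hat x),y-\hat y\rangle\\&\le\alpha R^2-f_\alpha(y)+Cnes.\end{aligned}$$
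Now (3.5) yields $s^{1/\omega}\lesssim1+ns$, hence $s\lesssim n^{\nu/2}$. Consequently $P(x)-P_\beta(x)\le\frac\beta2\|y-\bar y\|^2\lesssim\beta B^2n^\nu$.

(3) Let $x_\alpha$ minimise $P$, and put $\check x:=(1-\mu)x_\alpha+\mu\hat x$. Part (2) with $\beta=0$ bounds $\|x_\alpha-\hat x\|$, and therefore $\|\check x-\hat x\|$. By convexity, (3.6), and part (1),
$$\Phi_\alpha(\check x,y)\le(1-\mu)\bar v+\mu\big(\hat v+\tfrac\alpha2R^2-f_\alpha(y)\big)\le\bar v+\mu\big(\tfrac\Delta2+\alpha R^2\big)-\mu f_\alpha(y).$$
This implies (3.7). ∎

### 3.3 Smoothing parameter estimates

We first show that $\beta$ never falls far below $\beta_*$.

**Lemma 3.2.** *There is $c_0\in(0,R_0^2/R^2]$ such that after every halving,*
$$\beta\ge\underline\beta(e):=c_0\beta_*n^{-\nu}=\frac{c_0L^2a(e)^2}{n(e)^{2+\nu}\,e}.$$
*In particular, every attempt terminates.*

*Proof.* Just before a halving, $P_\beta(x)\le\bar v+3\delta$ and $P(x)-P_\beta(x)>\delta$. Either $\beta>2\beta_*$, or Lemma 3.1(2) gives $e\lesssim\beta B^2n^\nu$. In both cases $\beta_*n^{-\nu}\lesssim\beta$. So an attempt has finitely many halvings, and at most $T$ misses. ∎

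For $\beta\ll\beta_*$, the function $P_\beta$ is badly conditioned. The next lemma shows that these phases are nevertheless cheap: by superlinear dual growth, a very short move from $x^\sharp$ suffices to regain the level $\ell$.

**Lemma 3.3.** *There is $C_1\ge1$ with the following property. If $\min P\le\bar v$, the input satisfies $\beta\ge\underline\beta(e)$, and $T\ge C_1n$, then the attempt succeeds.*

*Proof.* We count the misses. Take $\check x$ from Lemma 3.1(3), and take $C_1$ so large that $2^T>n^\nu/c_0$. The first phase then has $\beta>\beta_*$. In every phase, the misses are its first $j$ steps, for some $j\ge0$.

*Phases with $\beta>\beta_*$.* By (3.7), $P_\beta(\check x)\le\ell-\delta$. If $j\ge1$, we apply (3.3) at step $j$ to the copy started from $\bar x$, with $x'=\check x$. This gives $\delta<2L^2\|\bar x-\check x\|^2/(\beta j^2)$, so $j\lesssim n\sqrt{\beta_*/\beta}$. Since $\beta$ halves between phases, these phases contain $\lesssim n$ misses in total.

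*Phases with $\beta\le\beta_*$.* Put $m:=\beta_*/\beta\ge1$, and let $\ell$ denote the level at the start of the phase. The preceding phase ended with $P_{2\beta}(x^\sharp)\le\ell$. Thus $\|x^\sharp-\hat x\|\lesssim A$ by Lemma 3.1(2), and the concave function $\varphi:=\Phi_\alpha(x^\sharp,\cdot\,)-\ell$ satisfies
$$\varphi(y)\le\beta\|y-\bar y\|^2\quad\text{for all }y. \tag{3.8}$$
We claim that, for a suitable $C$,
$$P_\beta(x')\le\ell\quad\text{for}\quad x':=(1-\lambda)x^\sharp+\lambda\check x,\qquad\lambda:=\min\{1,Cm^{-1/(2\omega)}\}. \tag{3.9}$$
By convexity, (3.7), and $\ell\ge\bar v+2\delta$, it suffices to show for all $y$ that
$$(1-\lambda)\varphi(y)-\lambda\big(\delta+\mu f_\alpha(y)\big)\le\tfrac\beta2\|y-\bar y\|^2. \tag{3.10}$$
This is clear if $\lambda=1$ or $\varphi(y)\le\frac\beta2\|y-\bar y\|^2$. So let $\varphi(y)>\frac\beta2\|y-\bar y\|^2$. Concavity and (3.8) at the point $\frac18y+\frac78\hat y$ give
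$$\tfrac18\varphi(y)+\tfrac78\varphi(\hat y)\le\tfrac\beta{32}\|y-\bar y\|^2+2\beta\|\hat y-\bar y\|^2.$$
By (3.6) and Lemma 3.1(1), $-\varphi(\hat y)\lesssim e$ and $\beta\|\hat y-\bar y\|^2\lesssim e$. Hence $\varphi(y)-\frac\beta4\|y-\bar y\|^2\lesssim e$, which forces $\beta\|y-\bar y\|^2\lesssim e$. In terms of $s:=\|y-\bar y\|/B$, this says $s\lesssim\sqrt m$.

Moreover, $s^{1/\omega}\lesssim1+f_\alpha(y)/e$ by (3.5) and Lemma 3.1(1). Using (3.8) and $1/\omega\le2$, we obtain
$$\varphi(y)\le\frac{es^2}m=es^{1/\omega}\,\frac{s^{2-1/\omega}}m\lesssim es^{1/\omega}m^{-1/(2\omega)}\lesssim m^{-1/(2\omega)}\big(\delta+\mu f_\alpha(y)\big).$$
This proves (3.10), and hence (3.9).

At the $j$-th miss of the phase, the level is $\ell+(j-1)\delta/T$. We apply (3.3) to the copy started from $x^\sharp$, with $x'$ from (3.9). Since $\|x^\sharp-x'\|\lesssim\lambda A$,
$$\frac{(j-1)\delta}T\lesssim\frac{L^2\lambda^2A^2}{\beta j^2}\lesssim\frac{en^2m^{1-1/\omega}}{j^2},\qquad\text{so}\qquad j\le1+C\big(Tn^2m^{1-1/\omega}\big)^{1/3}.$$
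By Lemma 3.2, there are at most $1+\log_2(n^\nu/c_0)\lesssim n$ such phases. As $m$ doubles between them and $1-1/\omega<0$, they contain $\lesssim n+(Tn^2)^{1/3}$ misses in total.

Altogether there are at most $C\big(n+(Tn^2)^{1/3}\big)$ misses. For $T\ge C_1n$ and large $C_1$, this is less than $T$. The attempt therefore cannot fail, and it terminates by Lemma 3.2. ∎

## 4 Adaptive inertial primal-dual proximal splitting

### 4.1 The method

A *dual attempt* is Algorithm 3.1 applied to $-\Phi$, that is, with $(G,K,F^*)$ replaced by $(F^*,-K^*,G)$. On success it returns $y$ with $D(y)\ge\bar v-4\delta$. Section 3 applies to it with $a$ and $b$ exchanged, and with $\max D\ge\bar v$ in place of $\min P\le\bar v$.

> **Algorithm 4.1.** The inputs are $L\ge\|K\|$ and an arbitrary length scale $R_0>0$.
>
> Set $\bar u:=\operatorname{prox}_{\hat G/L}(0)$ and $\beta_P:=\beta_D:=L$. For each *stage* $k=0,1,\dots$, put $\alpha:=2^{-k}L$ and $e_k:=\alpha R_0^2$, and do the following.
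>
> 1. While $\Delta_\alpha(\bar u)>e_k$, perform a *round*: for $T=1,2,4,\dots$, make a primal attempt with $\beta_P$ and a dual attempt with $\beta_D$, stopping at the first success. Replace the corresponding component of $\bar u$ by the returned point.
> 2. Report $u^{[k]}:=\bar u$. Double $\beta_P$ and $\beta_D$.

The components of $u^{[k]}$ are proximal points of $G$ and $F^*$, so no averaging is involved. Function values are needed only at proximal points, and a fixed number of vectors is stored.

**Lemma 4.1.** *If $R\ge\max\{R_0,\|\hat u\|\}$, then (3.4) holds at the start of every round, and $\|u^{[k]}\|^2\le3R^2$.*

*Proof.* A round decreases $\Delta_\alpha(\bar u)$, so it suffices to verify the upper bound in (3.4) at the start of each stage.

The initial $\bar u$ minimises $\hat G+\frac L2\|\cdot\|^2$. By strong convexity of that function,
$$\Delta_L(\bar u)\le\max_{u'}\Big[-\langle\Gamma\bar u,u'-\bar u\rangle-\tfrac L2\|u'-\bar u\|^2\Big]\le\tfrac L2\|\bar u\|^2.$$
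Since $\hat u=\operatorname{prox}_{\hat G/L}(\hat u-\Gamma\hat u/L)$, non-expansivity gives $\|\bar u-\hat u\|\le2R$. Hence $\Delta_L(\bar u)\le\frac92LR^2$.

Next let $u=u^{[k]}$, so that $\Delta_\alpha(u)\le\alpha R^2$. Taking $u'=\hat u$ in (3.1) gives $\|u\|^2\le3R^2$. The function $\mathcal G(u;\cdot\,)$ is concave and vanishes at $u$. Thus, for every $u'$,
$$\tfrac14\mathcal G(u;u')\le\mathcal G\big(u;\tfrac34u+\tfrac14u'\big)\le\alpha R^2+\tfrac\alpha2\Big(\tfrac98\|u\|^2+\tfrac18\|u'\|^2-\|u\|^2\Big).$$
Inserting this into (3.1) for $\alpha/2$ yields $\Delta_{\alpha/2}(u)\le4\alpha R^2+\frac\alpha2\|u\|^2\le11(\alpha/2)R^2$. ∎

### 4.2 Convergence rates

**Theorem 4.2.** *Let Assumption 2.1 hold with $R\ge R_0$. For every $k\ge0$, Algorithm 4.1 reports $u^{[k]}$ after at most*
$$CS_k=C\sum_{j=0}^k\max\Big\{1,\frac{La(e_j)b(e_j)}{e_j}\Big\}$$
*operations, where $C$ depends only on $\chi$ and $R/R_0$. Moreover,*
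$$\mathcal G(u^{[k]};u')\le e_k\Big(1+\frac{\|u'\|^2}{2R_0^2}\Big)\quad\text{for all }u'. \tag{4.1}$$

*Proof.* The estimate (4.1) follows from (3.1) and the stopping test. By Lemma 4.1, Section 3 applies to every round.

We first check that $\beta_P\ge\underline\beta(e_k)$ throughout stage $k$. Initially $\underline\beta(e_0)\le c_0LR^2/R_0^2\le L$. Attempts preserve the inequality by Lemma 3.2. The doubling between stages also preserves it, because the monotonicity of $a$ and $n$ gives $\underline\beta(e/2)\le2\underline\beta(e)$. The same argument applies to $\beta_D$.

In each round, $\min P\le\bar v$ or $\max D\ge\bar v$. By Lemma 3.3, the round ends with a budget below $2C_1n(e_k)$, so its budgets sum to $\lesssim n(e_k)$. It reduces $\Delta$ to at most $9\delta=\frac9{10}\Delta$. By (3.4), a stage therefore has $\lesssim1$ rounds. Hence the sum $\Sigma$ of all budgets in stages $0,\dots,k$ satisfies $\Sigma\lesssim S_k$.

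The misses and successes number at most $\Sigma$. It remains to count the halvings. If there have been $H$ primal halvings when $u^{[k]}$ is reported, then $\beta_P\le2^{\Sigma+k-H}L$. The algorithm does not depend on the moduli, so the bound $\beta_P\ge\underline\beta(e_k)$ also holds with the constant moduli $a=b\equiv R$. For these it reads
$$\beta_P\ge c_0L\,(2^kR^2/R_0^2)^{-1-\nu}.$$
Thus $H\lesssim\Sigma+k+1\lesssim S_k$, and likewise for the dual halvings. Each miss, success, halving, and stopping test costs a fixed number of operations. ∎

**Corollary 4.3.** *Suppose (1.2) holds in some neighbourhood of $\hat u$, with $p,q\in(1,\infty]$. For any $R_0>0$, let $u^N$ be the last point reported by Algorithm 4.1 within $N$ operations. Then the following are bounded at the rate (1.3):*

1. *the partial gap $\sup_{u'\in U}\mathcal G(u^N;u')$ for every bounded set $U\ni\hat u$, and in particular the Lagrangian gap;*
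2. *$\|x^N-\hat x\|^p$ if $p<\infty$, and $\|y^N-\hat y\|^q$ if $q<\infty$;*
3. *the true duality gap $\sup_{u'}\mathcal G(u^N;u')$, if $p,q<\infty$.*

*Proof.* By Example 2.2, we may assume that $\theta\le1$ and that (1.2) holds up to a radius $R\ge\max\{R_0,\|\hat u\|\}$. If $u^N=u^{[k]}$, then $N\le CS_{k+1}$. So $e_k$ obeys (2.1), and (4.1) gives (1).

Since $g(x^N)+f(y^N)\lesssim e_k$ and $\|u^N-\hat u\|\le3R$, Lemma 2.4 gives (2).

For (3), take $N$ so large that $L\|x^N-\hat x\|\le\rho R^{q-1}$. If $\|y'-\hat y\|\ge R$, then
$$\Phi(x^N,y')-\Phi(x^N,\hat y)=\langle K(x^N-\hat x),y'-\hat y\rangle-f(y')\le0.$$
The supremum may therefore be restricted to $\|y'-\hat y\|\le R$, and symmetrically to $\|x'-\hat x\|\le R$. Now (1) applies. ∎

## 5 Lower bounds

In this section $X=Y=\ell^2$. A *method* is any deterministic procedure that chooses its operations, their arguments, and their step lengths from the earlier answers, and then outputs a pair $u$. It may know $L$, $R$, and the moduli.

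### 5.1 Construction

We use a bidiagonal operator in adaptively chosen bases, an idea from [12, 15]; see also [23]. The additional task is to impose the growth without revealing the solution.

**Lemma 5.1.** *Let $1<p,q<\infty$ with $1/p+1/q=1$. There is $c>0$, depending only on $p$, with the following property. Let $A,B>0$, let $m,n\ge1$ be integers, and put $E:=LAB/n$. For every method using at most $mn$ operations, there is a problem (1.1) with $\|K\|\le L$ and a saddle point $\hat u$ such that:*

1. *$\|x\|\le A$ on $\operatorname{dom}G$, and $\|y\|\le B$ on $\operatorname{dom}F^*$;*
2. *$g(x)\ge cE(\|x-\hat x\|/A)^p$ and $f(y)\ge cE(\|y-\hat y\|/B)^q$ everywhere, and if $m=1$, the same holds with both exponents replaced by $1$;*
3. *the output satisfies $g(x)+f(y)\ge c\,4^{-m}E$.*

*Proof.* *The problem.* Let $(\xi_i)_{i\ge0}$ and $(\psi_i)_{i\ge0}$ be orthonormal sequences in $X$ and $Y$, to be chosen later. Write $x_i:=\langle x,\xi_i\rangle$ and $y_i:=\langle y,\psi_i\rangle$. Set $K\xi_i:=\frac L2(\psi_{i+1}-\psi_i)$, and $K:=0$ on the orthogonal complement of the $\xi_i$. Then $\|K\|\le L$. With $s:=2^{-1/(pn)}$ and $r:=2^{-1/(qn)}$, put
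$$\hat x:=A\sqrt{1-s^2}\sum_is^i\xi_i,\qquad\hat y:=B\sqrt{1-r^2}\sum_ir^i\psi_i,\qquad w:=-K^*\hat y,\qquad w':=K\hat x.$$
For $i\ge1$ we have $w_i=\frac L2(1-r)\hat y_i$ and $w_i'=\frac L2(s^{-1}-1)\hat x_i$. Since $sr=2^{-1/n}$, $1-s\ge1/(2pn)$, and $1-r\ge1/(2qn)$, there is $c_1=c_1(p)>0$ with
$$\min\{w_i\hat x_i,\ w_i'\hat y_i\}\ge c_1En^{-1}2^{-i/n}\qquad(i\ge1). \tag{5.1}$$

Let $J_k:=2kn+1$ for $0\le k<m$, and $J_m:=\infty$. For $0\le k\le m$, define
$$\hat x^k:=\sum_{i<J_k}\hat x_i\xi_i,\qquad A_k:=\|\hat x-\hat x^k\|\le4^{-k/p}A,\qquad\pi_k:=\frac{c_1E}{32A}4^{-k/q},$$
$$g_k(x):=\sum_{i\ge J_k}\frac{w_i}{2\hat x_i}(x_i-\hat x_i)^2+\pi_k\big(\|x-\hat x^k\|-A_k\big).$$
Take
$$g:=\max_{0\le k\le m}g_k+\iota_{\{\|x\|\le A\}},\qquad G:=g+\langle w,\cdot\,\rangle.$$
Define $f$ in the same way from $(\hat y,w',B)$, with $p$ and $q$ exchanged, and put $F^*:=f+\langle w',\cdot\,\rangle$. These functions are convex, proper, and lower semicontinuous. We have $g(\hat x)=0$ and $g\ge g_m=\pi_m\|\cdot-\hat x\|$, and similarly for $f$. So $\hat u$ is a saddle point, and $g$ and $f$ are the two parts of its Lagrangian gap. Claim (1) is clear. By symmetry, we treat only $g$ below.

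*Growth.* With $d:=\|x-\hat x\|$, the triangle inequality gives
$$d-2A_k\le\|x-\hat x^k\|-A_k\le d. \tag{5.2}$$
For $x\in\operatorname{dom}G$, take the least $k$ with $d\ge4A_k$. It exists because $A_m=0$. Then $g(x)\ge\pi_kd/2$. Also $d\le16\cdot4^{-k/p}A$, by minimality if $k\ge1$, and by $d\le2A$ if $k=0$. Hence $4^{-k/q}\ge(d/(16A))^{p-1}$, which gives the first part of (2). For $m=1$, the second part follows from $g\ge\pi_1d$.

*Inactive pieces.* Let $k<l\le m$, and suppose $x_i=0$ for all $i\ge J_k+n$. By (5.1), (5.2), and $\pi_l\le\pi_k$,
$$g_k(x)-g_l(x)\ge\frac12\sum_{i=J_k+n}^{J_k+2n-1}w_i\hat x_i-2\pi_kA_k\ge\Big(\frac{c_1}8-\frac{c_1}{16}\Big)4^{-k}E>0. \tag{5.3}$$

*Choice of the bases.* We may assume that exactly $mn$ operations are made. Divide them into blocks $k=0,\dots,m-1$ of length $n$. Before block $k$, we fix all remaining pairs $(\xi_i,\psi_i)$ with $i<J_k$. On receiving the argument of an operation, we fix one more pair. Each new vector is chosen orthogonal to all vectors fixed, and all arguments received, so far in its space. During block $k$, only indices below $J_k+n$ are fixed.

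We must show that each answer is determined by the vectors already fixed. The argument is orthogonal to the newest vector and to all later ones, so this is clear for $K$ and $K^*$. For $G$, note that
$$g_l(x)+\langle w,x\rangle=\sum_{i\ge J_l}\frac{w_i}{2\hat x_i}x_i^2+\sum_{i<J_l}w_ix_i+\pi_l\|x-\hat x^l\|+\text{const},$$
where all coefficients are independent of the choice of bases. Form $\tilde G$ by deleting the squares with unfixed indices, taking the maximum over $l\le k$ only, and adding $\iota_{\{\|x\|\le A\}}$. This function is determined by the fixed vectors. Moreover $\tilde G\le G$, and by (5.3) equality holds at every point orthogonal to the unfixed vectors. In particular, $G=\tilde G$ at the argument.

The function $\tilde G$ depends on the component orthogonal to the fixed vectors only through its norm. Its proximal point therefore lies in the span of the argument and the fixed vectors. There $G=\tilde G$, so this is also the proximal point of $G$. The same reasoning applies to $F^*$.

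Finally, we choose all remaining vectors in the same way, and orthogonal to the output as well. Then (5.3) with $k=m-1$ and $l=m$, together with $g_m\ge0$, proves (3). ∎

### 5.2 Results

**Theorem 5.2.** *Consider any method that uses at most $N\ge1$ operations.*

1. *Let $R,a,b$ be as in Assumption 2.1, and let $\varepsilon>0$. There is an absolute constant $c'>0$ such that, if $N<c'La(\varepsilon)b(\varepsilon)/\varepsilon$, then the output has Lagrangian gap above $\varepsilon$ on some problem with these moduli. In Example 2.2 with $\theta<1$, the worst-case gap is thus at least $(c'\kappa/(2N))^{1/(1-\theta)}$ for all large $N$.*
2. *In Example 2.2, let $\theta=1$ and $\kappa\ge1/c$, with $c$ from Lemma 5.1. Put $\varepsilon_0:=\min\{\gamma(R/2)^p,\rho(R/2)^q\}$. Then the worst-case gap is at least $\varepsilon_0\,4^{-1-2N/(c\kappa)}$.*

*Proof.* (1) Apply Lemma 5.1 with both exponents equal to $2$, and with $m=1$, $n=N$, $A=a(\varepsilon)/2$, and $B=b(\varepsilon)/2$. Then $\|\hat u\|\le R$. For $c':=c/16$ we have $cE>4\varepsilon$, so the gap exceeds $\varepsilon$. If $g(x)\le e$, then
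$$\|x-\hat x\|\le\min\{2A,\ Ae/(cE)\}\le a(\varepsilon)\min\{1,e/\varepsilon\}\le a(e),$$
by the monotonicity of $a$ and Assumption 2.1(2). The same holds for $f$. For Hölder moduli, these bounds imply (1.2). In that case $La(\varepsilon)b(\varepsilon)/\varepsilon=\kappa\varepsilon^{\theta-1}$ for small $\varepsilon$, which gives the last claim.

(2) Apply Lemma 5.1 with $A=(\varepsilon_0/\gamma)^{1/p}$, $B=(\varepsilon_0/\rho)^{1/q}$, $n=\lfloor c\kappa\rfloor$, and $m=\lceil N/n\rceil$. Then $\|\hat u\|\le R$ and $cE=c\kappa\varepsilon_0/n\ge\varepsilon_0$, so (1.2) holds. The gap is at least $4^{-m}\varepsilon_0$, and $m\le1+2N/(c\kappa)$. ∎

### 5.3 Conclusion

For $p,q\in(1,\infty]$ and $\varepsilon\to0$, the number of operations needed to reach a gap $\varepsilon$ is of order $\kappa\varepsilon^{-(1-1/p-1/q)}$ when $1/p+1/q<1$. When $1/p+1/q=1$ and $\kappa$ is large, it is of order $\kappa\log(1/\varepsilon)$. A recentred IC-PDPS attains these orders at every iterate when the growth is known. Algorithm 4.1 attains them at its reported points when the growth is unknown, at the price of evaluating $G$ and $F^*$. We have not optimised the constants or tested the methods numerically, and we do not claim that the linear rate is optimal for $1/p+1/q>1$.
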